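\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bC{{\mathbf C}}\def\bE{{\mathbf E}}
\def\bF{{\mathbf F}}\def\bG{{\mathbf G}}\def\bI{{\mathbf I}}\def\bM{{\mathbf M}}
\def\bN{{\mathbf N}}\def\bP{{\mathbf P}}\def\bQ{{\mathbf Q}}\def\bR{{\mathbf R}}
\def\bS{{\mathbf S}}\def\bT{{\mathbf T}}\def\bU{{\mathbf U}}\def\bV{{\mathbf V}}
\def\bW{{\mathbf W}}\def\bX{{\mathbf X}}\def\bY{{\mathbf Y}}\def\bZ{{\mathbf Z}}
\def\be{{\mathbf e}}\def\bg{{\mathbf g}}\def\bh{{\mathbf h}}\def\bp{{\mathbf p}}
\def\br{{\mathbf r}}\def\bs{{\mathbf s}}\def\bu{{\mathbf u}}\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}\def\bz{{\mathbf z}}
\def\cB{{\mathcal B}}\def\cE{{\mathcal E}}
\def\EE{{\mathbb E}}\def\FF{{\mathbb F}}\def\CC{{\mathbb C}}\def\ZZ{{\mathbb Z}}
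\def\rc{\mathrm{rc}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Explicit Channel-Universal Precoders That Approach the Dimension Limit for Packets of Quasi-Polynomial Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In block-precoded multiple access, each user spreads $d$ symbols over $T$ slots, and a base station with $M$ antennas can linearly separate at most $MT/d$ users. We show that one deterministically constructed set of precoders approaches this limit for all channels simultaneously, provided the packets are long. Call the squared spectral norm of the matrix of normalized active channels the load. For fixed $\epsilon>0$, large $K$ and $1\le D\le K$, we construct precoders for $2^K$ users with $T\le(1+\epsilon)Dd$. For every set of at most $K$ users and every channel of load at most $D$, the dictionary has a condition number bounded in terms of $\epsilon$ alone. A well-spread channel has load near $K/M$, so the throughput is then near one. With a frame longer by a constant factor the dictionary is nearly orthonormal, and matched filtering with interference cancellation works without knowledge of the active set, assuming perfect error detection. The packet length and the construction time are quasi-polynomial in $K$. Both become polynomial if a factor $K^\epsilon$ is allowed in $T/d$. In contrast, every direct-sequence spreading scheme with $T/d<K/2$ is singular on some channel of load at most two. The main tool is a deterministic version, up to constants and uniform over matrix coefficients, of the Haagerup--Thorbj{\o}rnsen bounds for Gaussian matrices.
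\end{abstract}

\begin{IEEEkeywords}
block precoding, random access, dictionary design, explicit construction, restricted isometry, interference cancellation
\end{IEEEkeywords}

\section{Introduction}

A terminal that transmits without a grant knows neither which other terminals are active nor what their channels are. Xie, Yin, Chen and Wang \cite{xie} proposed to handle this situation by block precoding. User $a$ multiplies its $d$ symbols by a fixed $T\times d$ matrix $\bP_a$, and a base station (BS) with $M$ antennas sees a block-sparse signal in a dictionary with blocks $\bP_a\otimes\bh_a$. They observe that the designer controls only the precoders, and they suggest that good precoders can undo the correlation among the channel vectors $\bh_a$. Their deterministic guarantee rests on block coherence. For $(M,d,T)=(8,200,1000)$ it certifies one active user, whereas counting dimensions allows $MT/d=40$. The sequel \cite{xie2} gives an approximate analysis for random precoders and random channels.

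We ask whether fixed, deterministically constructed precoders can approach the limit $MT/d$, with bounded noise amplification, for all active sets and all channels at once. There are two obstacles. Pairwise coherence only certifies about the square root of the optimal number of users. Moreover, the channel may be aligned against the precoders, so that a good sensing matrix can become singular after multiplication by it. We overcome both obstacles when the packets are long.

Our contributions are the following. Throughout, $K$ is a sufficiently large bound on the number of active users, and $D$ is a bound on the load defined in \eqref{load}.
\begin{enumerate}
\item \emph{Precoders at the dimension limit:} For $d$ quasi-polynomial in $K$, we construct precoders with $T/d\le(1+\epsilon)D$ whose dictionary has bounded condition number on every channel of load at most $D$.
\item \emph{Near-orthogonality and cancellation:} We make the dictionary nearly orthonormal on all such channels, with $T/d=O(D)$ for quasi-polynomial $d$ and with $T/d\le K^\epsilon D$ for polynomial $d$. Under perfect error detection, a cancellation receiver then needs little more than the single-user noise condition.
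\item \emph{Necessity of block precoding:} No direct-sequence spreading scheme with $T/d<K/2$, explicit or not, is injective on all channels of load at most two.
\end{enumerate}

Explicit matrices with the restricted isometry property (RIP) were first taken past the square-root bottleneck by Bourgain et al.\ \cite{bdfkk}. K\"ummerle and Mixon \cite{km} recently reached sparsity $m^{2/3-o(1)}$ with $m$ rows. Deterministic block dictionaries are studied in \cite{ctx,young}. These works have no unknown channel. The usual way to obtain blocks, by a Kronecker product of a frame with a unitary matrix \cite{ctx}, is a spreading scheme and falls under our negative result. Subspace designs \cite{gk} give rank statements that hold for all coefficient choices \cite{bcdz}, but no bounds on singular values. The explicit robust subspace designs of \cite{apers} have inverse-polynomial robustness.

The random model behind our construction is that of Haagerup and Thorbj{\o}rnsen \cite{ht}. O'Donnell and Wu \cite{ow} derandomize bounds of this type for a fixed number of matrices and a fixed coefficient size. Wang, Lau and Zhou \cite{wlz} do so when the coefficients are given to the algorithm. In our problem the coefficients are the channels, which are large and unknown. We borrow the combination of mutually unbiased bases with extractors from Indyk \cite{indyk} and from Fawzi, Hayden and Sen \cite{fhs}. Spread subspaces obtained as kernels of such bases appear in \cite{glr}. Our sampler uses ideas of Raz \cite{raz} on weak seeds and of Zuckerman \cite{zuck} on incidences. The new ingredient is an iteration that turns a norm bound valid for most random seeds into an improved bound with no seed.

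Section~\ref{model} gives the system model, and Section~\ref{alg} outlines the algorithms. Section~\ref{guar} states the guarantees, which are discussed in Section~\ref{disc}. Section~\ref{conc} concludes. The main proof is in the appendix.

Notation: $\|\cdot\|$ is the spectral or Euclidean norm, $[n]=\{1,\dots,n\}$, logarithms are binary, and $\bE_{ab}$ is a matrix unit. The \emph{size} of a matrix is the larger of its two dimensions. We reorder Kronecker factors without comment. For a family $\bA=(\bA_x)$ of matrices of equal dimensions, put
\[
\|\bA\|_\rc=\max\Big\{\Big\|\sum_x\bA_x^H\bA_x\Big\|,\ \Big\|\sum_x\bA_x\bA_x^H\Big\|\Big\}^{1/2}.
\]
To construct a matrix in a given time means to output it to $b$ bits in that time multiplied by a polynomial in $b$.

\section{System Model}\label{model}

We use the model of \cite{xie}. There are $N$ online single-antenna users, and a set $I$ of $N_a$ of them is active. Frames are synchronized, and the nonzero channels $\bh_a\in\CC^M$ are constant over a frame and known to the BS. The precoders satisfy $\bP_a^H\bP_a=\bI_d$. With $\bg_a=\bh_a/\|\bh_a\|$ and $\bB_a=\bP_a\otimes\bg_a$, the received vector is
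\begin{equation}
\by=\sqrt{\rho_0}\sum_{a\in I}\|\bh_a\|\,\bB_a\bs_a+\bz .
\end{equation}
Write $\bB_I=[\bB_a]_{a\in I}$ and $\bG_I=[\bg_a]_{a\in I}$. The \emph{load} is
\begin{equation}\label{load}
\|\bG_I\|^2=\max_{\|\bu\|=1}\sum_{a\in I}|\bu^H\bg_a|^2 .
\end{equation}
It counts the users that arrive from the most crowded direction. A \emph{$(K,D)$-configuration} consists of any number $M$ of antennas, any set $I$ with $|I|\le K$, and any channels of load at most $D$.

\begin{remark}\label{rayleigh}
The load is at least $N_a/M$, with equality for a tight frame. For i.i.d.\ Rayleigh fading it is at most $(1+\epsilon)N_a/M$ with high probability once $N_a/M$ exceeds a constant depending on $\epsilon$ \cite[Sec.~4.6]{vershynin}. Our theorems assume no fading distribution.
\end{remark}

\section{Algorithms For Precoder Design And Data Recovery}\label{alg}

\subsection{Precoder Construction}

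The construction has the following stages, which are specified in the proofs.
\begin{enumerate}
\item \emph{Signatures:} Give the users long, nearly orthogonal signatures. Each chip contributes one matrix $\bA_j$, which depends on the unknown configuration.
\item \emph{Reduction:} Repeatedly replace the family $(\bA_j)$ by a family with the square root of as many members. Each step is a fixed linear map that nearly preserves $\sum\bA_j^H\bA_j$ and $\sum\bA_j\bA_j^H$.
\item \emph{Merging:} Combine the remaining members into one matrix that depends on a seed. Its norm is bounded for every seed, and it is well conditioned for most seeds.
\item \emph{Seed removal:} Use all seeds side by side. Encode each packet so that its energy cannot sit entirely on the bad seeds, whichever they are.
\end{enumerate}

\subsection{Cancellation Receiver}

We use a simplified form of the interference cancellation (IC) receiver ICBOMP of \cite{xie}, in which matched filtering replaces least squares.
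\begin{enumerate}
\item \emph{Initialization:} Set $\br=\by$.
\item \emph{Main iteration:} For each online user $a$ not yet decoded, demodulate and decode $\bB_a^H\br/(\sqrt{\rho_0}\|\bh_a\|)$. Subtract from $\br$ the contributions of the accepted packets.
\item \emph{Output:} Stop when no packet is accepted, and return all accepted packets.
\end{enumerate}
As in \cite{xie}, error detection is assumed perfect: a decoded word is accepted exactly when that user sent it.

\section{Data Recovery Guarantees}\label{guar}

\subsection{Conditioning For All Channels}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1$, let $K$ be sufficiently large in terms of $\epsilon$, and let $1\le D\le K$ and $N\le2^K$. For each of the three designs below, a deterministic algorithm maps the user index $a\in[N]$ to a $T\times d$ precoder with orthonormal columns. For every $(K,D)$-configuration:
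\begin{enumerate}
\item[(a)] $T\le(1+\epsilon)Dd$ and $c\epsilon^4\bI\preceq\bB_I^H\bB_I\preceq C\epsilon^{-4}\bI$;
\item[(b)] $T\le C\epsilon^{-4}Dd$ and $\|\bB_I^H\bB_I-\bI\|\le\epsilon$;
\item[(c)] $T\le K^\epsilon Dd$ and $\|\bB_I^H\bB_I-\bI\|\le K^{-c\epsilon}$.
\end{enumerate}
The length $d$, which the algorithm chooses, and the running time per user are at most $2^{(\log K)^C}$ in (a) and (b). In (c) they are at most $K^{C(\epsilon)}$.
\end{theorem}

\begin{remark}
For $K\ge M$ users whose normalized channels form a tight frame, the load is $D=K/M$, and injectivity forces $T\ge Dd$. Design (a) then has throughput $Kd/(MT)\ge1/(1+\epsilon)$, which is optimal up to the factor $1+\epsilon$. In the setting of Remark~\ref{rayleigh} the throughput is at least $(1+\epsilon)^{-2}$.
\end{remark}

Theorem~\ref{main} follows from a statement about arbitrary matrix coefficients, proved in the appendix.

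\begin{theorem}\label{op}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1$, let $n$ be sufficiently large in terms of $\epsilon$, and let $1\le D\le n$. For each design below, a deterministic algorithm constructs $\bW_1,\dots,\bW_n\in\CC^{T\times d}$. For all $\bA_1,\dots,\bA_n$ of size at most $n$ with
\begin{equation}\label{hyp}
\sum_j\bA_j^H\bA_j=\bI,\qquad\Big\|\sum_j\bA_j\bA_j^H\Big\|\le D,
\end{equation}
the matrix $\bX=\sum_j\bA_j\otimes\bW_j$ satisfies:
\begin{enumerate}
\item[(a)] $T\le(1+\epsilon)Dd$ and $c\epsilon^4\bI\preceq\bX^H\bX\preceq C\bI$;
\item[(b)] $T\le C\epsilon^{-4}Dd$ and $\|\bX^H\bX-\bI\|\le\epsilon$;
\item[(c)] $T\le n^\epsilon Dd$ and $\|\bX^H\bX-\bI\|\le n^{-c\epsilon}$.
\end{enumerate}
The running time, and hence $d$, is at most $2^{(\log n)^C}$ in (a) and (b), and at most $n^{C(\epsilon)}$ in (c).
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
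We use the signatures of DeVore \cite{devore}. Take a prime $Q\in[K^3,2K^3]$ and put $n=Q^2$. Give the users distinct polynomials over $\FF_Q$ of degree below $K$. Let $\phi_a\in\mathbb R^n$ be the normalized indicator of the graph of the polynomial of user $a$. Distinct signatures have inner product at most $K^{-2}$.

We may assume $M\le K$, by restricting to the span of the active channels. Put $\bA_j=[\phi_a(j)\bg_a]_{a\in I}$. Then $\sum_j\bA_j\bA_j^H=\bG_I\bG_I^H$, and $\bQ=\sum_j\bA_j^H\bA_j$ satisfies $\|\bQ-\bI\|\le1/K$. Hence $(\bA_j\bQ^{-1/2})$ satisfies \eqref{hyp} with $D/(1-1/K)$ in place of $D$. Apply Theorem~\ref{op} with this load and with $\epsilon/8$. Setting $\tilde\bP_a=\sum_j\phi_a(j)\bW_j$, we have
\[
\sum_j\bA_j\otimes\bW_j=[\bg_a\otimes\tilde\bP_a]_{a\in I}.
\]
The squared singular values of this matrix obey the bounds of Theorem~\ref{op} up to factors $1\pm1/K$. Taking $I=\{a\}$ gives the same bounds for $\tilde\bP_a$. Therefore $\bP_a=\tilde\bP_a(\tilde\bP_a^H\tilde\bP_a)^{-1/2}$ has the stated properties.
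\end{IEEEproof}

\subsection{Conditions For Perfect IC}

Let $l_{\min}$ be the minimum distance of the constellation. Suppose that $\|\bs_a\|^2\le d$ and that the code corrects $t_c$ symbol errors.

\begin{theorem}\label{ic}
Assume perfect error detection and $\|\bB_I^H\bB_I-\bI\|\le\delta$. If
\begin{equation}\label{snr}
\delta\sqrt d+\frac{\|\bB_a^H\bz\|}{\sqrt{\rho_0}\,\|\bh_a\|}<\frac{l_{\min}}2\sqrt{t_c+1}\qquad\text{for all }a\in I,
\end{equation}
then the cancellation receiver recovers $I$ and all packets within $N_a$ iterations.
\end{theorem}

\begin{IEEEproof}
Let $J\ne\emptyset$ be the set of active users not yet decoded. Put $\bx_a=\sqrt{\rho_0}\|\bh_a\|\bs_a$ and $\be=(\bB_J^H\bB_J-\bI)\bx_J$. Since $\|\be\|\le\delta\|\bx_J\|$, some $a\in J$ has $\|\be_a\|\le\delta\|\bx_a\|$. The matched filter output of this user differs from $\bs_a$ by at most the left side of \eqref{snr}. Each symbol error costs squared distance at least $l_{\min}^2/4$. There are therefore at most $t_c$ errors, and the packet is decoded and cancelled.
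\end{IEEEproof}

\begin{remark}
With $\delta=0$, \eqref{snr} is the same sufficient condition for a user who is alone, and it involves no other user's gain. If $t_c$ is proportional to $d$, a small constant $\delta$ suffices. Design (b) then serves a constant fraction of $MT/d$ users on well-spread channels.
\end{remark}

\subsection{Conditions From Dimension Counting}

For any precoders, injectivity of $\bB_I$ requires $|J|\le(T/d)\rank\bG_J$ for all $J\subseteq I$. For design (a), this condition is sufficient up to the factor $1+\epsilon$, whatever the load.

\begin{theorem}\label{rank}
Use design (a), and let $|I|\le K$. If $|J|<D\rank\bG_J$ for every nonempty $J\subseteq I$, then $\bB_I$ has full column rank.
\end{theorem}

\begin{IEEEproof}
We rescale the channels as Barthe and Forster do \cite{barthe,forster}. Put $D'=\max_J|J|/\rank\bG_J<D$ and
\[
\bQ(t)=\bI+\sum_{a\in I}e^{t_a}\bg_a\bg_a^H,\qquad f(t)=\ln\det\bQ(t)-\frac1D\sum_at_a .
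\]
By the Cauchy--Binet formula, $\ln\det\bQ(t)$ is at least the largest value of $\sum_{a\in J}t_a$ over linearly independent sets $J$, minus a constant. By the greedy algorithm, this value is
\[
\int_0^\infty\rank\{\bg_a:t_a>u\}\,du\ \ge\ \frac1{D'}\sum_a\max(t_a,0).
\]
So $f$ is coercive and has a minimizer. There the vectors $\bg_a'=\sqrt{De^{t_a}}\,\bQ^{-1/2}\bg_a$ have unit norm, and $\sum_a\bg_a'\bg_a'^H=D(\bI-\bQ^{-1})\preceq D\bI$. Their dictionary is injective by Theorem~\ref{main}. It differs from $\bB_I$ by invertible factors on both sides.
\end{IEEEproof}

Direct-sequence spreading is the case $\bP_a=\bp_a\otimes\bU_a$, with a unit vector $\bp_a\in\CC^{T/d}$ and a unitary $\bU_a$. For $D=2$, design (a) needs $T/d$ only slightly above $2$. Spreading needs $K/2$.

\begin{theorem}\label{dsss}
For any $K$ users of a direct-sequence spreading scheme with $T/d<K/2$, there are channels with $M=K$ and load at most $2$ for which $\bB_I$ is not injective.
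\end{theorem}

\begin{IEEEproof}
The argument is a form of leverage reweighting \cite{cohen}. Fix $\eta>0$. For $w\in(0,1]^K$ put $\bQ=[\sqrt{w_aw_b}\,\bp_a^H\bp_b]_{a,b}$ and $\bN=\eta(\eta\bI+\bQ)^{-1}$. Choose $w$ to minimize $\ln\det(\eta\bI+\bQ)-\frac12\sum_a\ln w_a$, which tends to infinity as any $w_a\to0$. Its derivative in $\ln w_a$ is $\frac12-N_{aa}$. Thus $N_{aa}\ge\frac12$, with equality when $w_a<1$. Since $\sum_a(1-N_{aa})\le\rank\bQ<K/2$, some $w_a$ equals $1$.

Take $\bh_a\in\CC^K$ with Gram matrix $\bN^T$. Their load is at most $2$, because $\|\bN\|\le1$. The numbers $x_a=\sqrt{w_a}\|\bh_a\|$ satisfy $\sum x_a^2\ge\frac12$ and
\[
\Big\|\sum_ax_a\bp_a\otimes\bg_a\Big\|^2=\Tr(\bQ\bN)\le\eta K .
\]
Let $\eta\to0$. By compactness, some channels of load at most $2$ make the vectors $\bp_a\otimes\bg_a$ linearly dependent. Then $\bB_I$ is not injective.
\end{IEEEproof}

\section{Discussions}\label{disc}

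\subsection{Packet Length}
The results are asymptotic and the exponents are large. They do not cover the numerical parameters of \cite{xie}, and we report no simulations. We do not know whether (a) and (b) can be achieved deterministically in polynomial time.

\subsection{User Detection}
Design (a) makes least squares stable on any given set of users of load at most $D$. We do not provide a low-complexity way to find the active set at that rate. Theorem~\ref{ic} finds it for designs (b) and (c).

\subsection{Other Sensing Problems}
For $M=1$ and $D=K$, Theorem~\ref{main}(b) gives block RIP matrices with $O(Kd)$ rows. In Theorem~\ref{op}(b), one may also take the $\bA_j$ to be the rows of an $n\times D$ isometry. The map that sends an $n\times d$ matrix with rows $\bx_j^T$ to $\sum_j\bW_j\bx_j$ is then a restricted isometry on matrices of rank at most $D$, with $O(Dd)$ measurements. Both counts have optimal order, and both are for quasi-polynomial $d$.

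\section{Conclusion}\label{conc}

For packets of quasi-polynomial length, fixed precoders can stably separate nearly as many users as the dimensions of the channel allow. They need no randomness, no coordination and no channel knowledge at the transmitters beyond a bound on the load. Direct-sequence spreading cannot give this guarantee, so it is essential to precode the symbols of a packet jointly.

\appendices
\section{Proof of Theorem \ref{op}}

We state the published results that we use, prove nine lemmas, and then prove the theorem.

Several statements are made \emph{in the polynomial range}. This means $k\ge4$ and $(\log k)^C\le n\le k$, where $C$ is sufficiently large in terms of the fixed exponents involved. In this range every factor $(\log k)^{O(1)}$ is at most any prescribed positive power of $n$. Every exhaustive search below tests norm bounds that some candidate meets with room to spare, so finite precision suffices.

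\subsection{Known Results}

\begin{result}[\cite{aghp}]\label{bias}
For integers $m,r$ and even $\ell$, there are explicit signs $\xi_1(u),\dots,\xi_m(u)$, with $u$ uniform in $\{0,1\}^\ell$, such that every product of between $1$ and $r$ distinct signs has mean at most $r\log(2m)2^{-\ell/2}$ in absolute value. We call $r$ the order.
\end{result}

\begin{result}[\cite{guv}]\label{guv}
There is an absolute constant $C_0\ge1$ such that, for $\ell\ge2$ and $0<\delta\le1/2$, there is an explicit map $\Ext:\{0,1\}^{8\ell}\times[J]\to\{0,1\}^\ell$ with the following properties. The number $J$ is a power of two with $\ell/\delta\le J\le(\ell/\delta)^{C_0}$. For every $\cB\subseteq\{0,1\}^\ell$ of density at most $\delta$, fewer than $2^{2\ell}$ inputs $w$ have $\Ext(w,j)\in\cB$ for more than $2\delta J$ values of $j$.
\end{result}

This is the extractor of \cite{guv} for min-entropy $2\ell$ and error $\delta$, applied to the uniform distribution on the exceptional inputs.

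\begin{result}[{\cite[Thm.~3]{sdz}}]\label{inc}
For $p$ prime and $m=O(p^{15/11})$, any $m$ points and $m$ lines in $\FF_p^2$ have $O(m^{22/15})$ incidences.
\end{result}

\begin{result}[\cite{ge}]\label{qexp}
There is an absolute constant $0<\gamma\le1/2$ such that, for every odd $m$, there are explicit $m\times m$ unitaries $\bU_1,\dots,\bU_8$ with $\|\frac18\sum_i\bU_i\bZ\bU_i^H\|_F\le8^{-2\gamma}\|\bZ\|_F$ for all traceless $\bZ$.
\end{result}

\begin{result}[{\cite[Thms.~3.3 and 7.1]{ht}}]\label{ht}
Suppose $\sum_v\bF_v^H\bF_v=c\bI$ and $\sum_v\bF_v\bF_v^H=\bI$ with $c\ge1$. Let $\bV_v$ be independent $q\times q$ matrices with i.i.d.\ $\mathcal{CN}(0,1/q)$ entries, and let $\bS=\sum_v\bF_v\otimes\bV_v$. For $0\le t\le q/(2c)$,
\[
\EE\exp(\pm t\bS^H\bS)\preceq\exp\big(\pm(\sqrt c\pm1)^2t+(c+1)^2t^2/q\big)\bI .
\]
\end{result}

\begin{result}[\cite{tropp}]\label{hoeff}
The average of $m$ independent, centered, Hermitian $k\times k$ matrices of norm at most $R$ has norm above $t$ with probability at most $2k\exp(-mt^2/(8R^2))$.
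\end{result}

\subsection{Random Signs And Seed Removal}

\begin{lemma}\label{signs}
Let $\bX=q^{-1/2}\sum_{a,b\in[q]}\bE_{ab}\otimes\bX_{ab}$. Here each $\bX_{ab}=\sum_v\xi_v\bF_v$ has its own signs and its own family, of size at most $k$ and with $\|\bF\|_\rc\le1$. Suppose there are $m$ signs in all. Let them be independent, or given by Result~\ref{bias} with order $2r$ and $\ell\ge Cr\log(2m)$. Then
\[
\Pr\big\{\|\bX\|>C_1t\sqrt{1+r/q}\big\}\le kq\,t^{-2r},
\]
where $C$ and $C_1$ are absolute constants.
\end{lemma}

\begin{IEEEproof}
We follow the pairing argument of \cite{ht,buchholz}. By convexity, $\EE\Tr(\bX^H\bX)^r$ for independent signs is at most $(\pi/2)^r$ times its value for standard real Gaussians. Expand the latter over closed paths of block indices and over Wick pairings of the $2r$ factors.

For a fixed path and pairing, the sum over the paired indices $v$ is a product of contractions. Indeed, read the factors from right to left. The first member of a pair acts as the column of the $\bF_v$ or of the $\bF_v^H$, and stores $v$ in a new tensor factor. The second member acts as a row of such matrices and removes that factor. So each path and pairing contributes at most $k$ times what it contributes for a $q\times q$ matrix $\bG$ of standard Gaussians. Hence the Gaussian moment is at most
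\[
k\,\EE\Tr(\bG^T\bG/q)^r\le kq\,\big(C(1+r/q)\big)^r .
\]
As a polynomial in the signs, $\Tr(\bX^H\bX)^r$ has coefficients of total modulus at most $kq\,m^{2r}$. The bias in Result~\ref{bias} is at most $m^{-2r}$, so it changes the mean by at most $kq$. Markov's inequality completes the proof.
\end{IEEEproof}

In the polynomial range, take $q=1$, $t=n^{\eta/2}$ and $r=O(\log k/\log n)$. For $n^{O(1)}$ matrices of size $k^{O(1)}$ and a fixed $\eta>0$, seeds of length $\log n\le\ell=O(\log k)$ then give
\begin{equation}\label{kh}
\Pr_u\Big\{\Big\|\sum_v\xi_v(u)\bF_v\Big\|>n^\eta\|\bF\|_\rc\Big\}\le n^{-5}.
\end{equation}

\begin{lemma}\label{flat}
For $s=8^j$ and any $k$, there are explicit unitaries $\bT_1,\dots,\bT_s$ of size at most $ks+1$ such that $\|\sum_t\bA_t\otimes\bT_t\|\le2s^{1-\gamma}\max_t\|\bA_t\|$ for all $\bA_t$ of size at most $k$.
\end{lemma}

\begin{IEEEproof}
Take all products of $j$ unitaries from Result~\ref{qexp}, with $m\in\{ks,ks+1\}$ odd. Let $\|\bA_t\|\le1$, and let $\psi,\phi$ be unit vectors. Their reduced density matrices $\rho,\sigma$ on $\CC^m$ have trace one and rank at most $k$. With $\|\cdot\|_1$ the trace norm, H\"older's inequality gives
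\[
|\phi^H(\bA_t\otimes\bT_t)\psi|\le\|\sigma^{1/2}\bT_t\rho^{1/2}\|_1\le\|\sigma^{1/4}\bT_t\rho^{1/4}\|_F=\big(\Tr\sigma^{1/2}\bT_t\rho^{1/2}\bT_t^H\big)^{1/2}.
\]
The last trace has average over $t$ at most $\Tr\sigma^{1/2}\Tr\rho^{1/2}/m+s^{-2\gamma}\le2s^{-2\gamma}$. Now apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

Consider $s$ orthonormal bases $\{\bu_{t,y}\}_{y\in Y}$ of $\CC^Y$, indexed by $t\in[s]$. Call $\cE\subseteq Y$ \emph{thin} if the Gram matrix of $\{\bu_{t,y}:t\in[s],\,y\in\cE\}$ is within $1/2$ of the identity. For a matrix function $\bF$ on $Y$, put
\[
[\bF]_t=\sum_y\bF(y)\otimes\bu_{t,y}\bu_{t,y}^H .
\]
This operation preserves products and adjoints, and $\|[\bF]_t\|=\max_y\|\bF(y)\|$. If $\bF_1,\dots,\bF_s$ vanish outside one thin set, factoring through the matrix of its basis vectors gives
\begin{equation}\label{spike}
\Big\|\sum_t[\bF_t]_t\Big\|\le\frac32\max_{t,y}\|\bF_t(y)\| .
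\end{equation}

\begin{lemma}\label{thin}
\begin{enumerate}
\item[(i)] For $Y=\FF_p^e$, with $p\ge s$ an odd prime, there are explicit bases for which every $\cE$ with $2s|\cE|\le|Y|^{1/2}$ is thin.
\item[(ii)] If $4s\le4^\ell$, the first argument of $\Ext$ may be taken in $\FF_p$ with $p\le2^{8\ell+1}$, so that the exceptional set of every $\cB$ is thin for these bases.
\item[(iii)] There is an absolute constant $s_0$ such that, for $s\ge s_0$ and $J\ge s^3$, one can find in time $2^{J^{O(1)}}$ bases of $\CC^J$ for which every $\cE$ with $|\cE|\le2J/s^3$ is thin.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Use the chirps $\bu_{t,y}(z)=p^{-e/2}\exp(2\pi\mathrm i(t\,z\cdot z+y\cdot z)/p)$. Vectors from different bases have inner product of modulus $|Y|^{-1/2}$, and Gershgorin's theorem applies.

(ii) Take a prime $p\in[2^{8\ell},2^{8\ell+1}]$ and reduce its residues modulo $2^{8\ell}$. At most $2\cdot4^\ell$ residues are exceptional, and $4s\,4^\ell\le\sqrt p$.

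(iii) Take independent Haar orthogonal matrices $\bU_t$. For $t\ne t'$ and fixed real unit vectors, $|\bx^T\bU_t^T\bU_{t'}\bx'|>1/(8s)$ has probability at most $2\exp(-J/(128s^2))$. Take a union bound over $t,t'$, over sets $\cE$ of size $\lfloor2J/s^3\rfloor$, and over $1/4$-nets of unit vectors supported on $\cE$. It has $\exp(O(Js^{-3}\log s))$ terms. So with positive probability all off-diagonal Gram blocks have norm at most $1/(4s)$, and all the Gram matrices are within $1/4$ of the identity. It therefore suffices to search the orthonormalizations of nearly orthogonal matrices with $O(\log J)$-bit entries.
\end{IEEEproof}

The next lemma is the step that we iterate. Given $s$ bases on each of $Y$ and $Z$, let $[\bF]_{t,t'}$ refer to the product bases on $Y\times Z$.

\begin{lemma}\label{two}
Let $s$ be a power of $8$, and suppose that $\|\bF_{tt'}(y,z)\|\le\theta$ for all arguments. Suppose there are thin sets $\cE\subseteq Y$ and $\cE_y\subseteq Z$ such that $\|\bF_{tt'}(y,z)\|\le\theta/s$ whenever $y\notin\cE$ and $z\notin\cE_y$. Take $\bT'$ and then $\bT$ from Lemma~\ref{flat}, each for the size of the factors to its left in \eqref{twoeq}. Then
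\begin{equation}\label{twoeq}
\Big\|\frac1s\sum_{t,t'}[\bF_{tt'}]_{t,t'}\otimes\bT'_{t'}\otimes\bT_t\Big\|\le10s^{-\gamma}\theta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\bG_t(y)=\sum_{t'}[\bF_{tt'}(y,\cdot)]_{t'}\otimes\bT'_{t'}$. Lemma~\ref{flat} gives $\|\bG_t(y)\|\le2s^{1-\gamma}\theta$ for all $y$. For $y\notin\cE$, apply Lemma~\ref{flat} to the part outside $\cE_y$ and \eqref{spike} to the rest. This gives $\|\bG_t(y)\|\le2\theta+\frac32\theta$. Split $\sum_t[\bG_t]_t\otimes\bT_t$ in the same way along $\cE$. Its norm is at most $7s^{1-\gamma}\theta+3s^{1-\gamma}\theta$.
\end{IEEEproof}

\subsection{Reducing The Number Of Terms}

Put $\kappa=1/200$ and $c_1=\kappa/(9C_0)$.

\begin{lemma}\label{samp}
Fix $0<\alpha\le1/2$. In the polynomial range, let $\log n\le\ell=O(\log k)$ and $\delta=n^{-c_1\alpha}$. There are a prime $p\in[2^{4\ell},2^{4\ell+1}]$ and explicit maps $\Gamma_i:\FF_p^2\times\FF_p\to\{0,1\}^\ell$, $i\in[n]$, with the following property. Let $\cB$ have density at most $\delta$, and let $0\le\pi_i\le n^{-\alpha}$ with $\sum\pi_i\le1$. Then there are sets with $|\cE|\le p^{1-\kappa}$ and $|\cE_y|\le p^{1/2-\kappa}$ such that
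\[
\sum_{i:\,\Gamma_i(y,z)\in\cB}\pi_i\le4\delta\qquad\text{whenever }y\notin\cE,\ z\notin\cE_y .
\]
\end{lemma}

\begin{IEEEproof}
Take $\Ext$ from Result~\ref{guv}, so that $J\le n^{\alpha\kappa/8}$. Put $L=2^{8\ell}$ and $r=\lceil\log L/(2\alpha\log n)\rceil$. Use Result~\ref{bias} with seed $w\in\{0,1\}^{8\ell}$ to produce $n\log J$ signs of order $2r\log J$. Group them into values $h_w(i)\in\{\pm1\}^{\log J}$, which we identify with $[J]$.

For a nontrivial character $\chi$, let $Z_\chi=\sum_i\pi_i\chi(h_w(i))$. Since $\sum\pi_i^2\le n^{-\alpha}$ and $n^{-\alpha r}\le L^{-1/2}$,
\[
\EE Z_\chi^{2r}\le\big((2r)^r+(\log k)^{O(1)}\big)L^{-1/2}.
\]
We have $2r+1\le4\log L/(\alpha\log n)$ and $2r\le n^{\alpha\kappa/8}$. Hence $J^{2r+1}\le L^{\kappa/2}$ and $(2r)^r\le L^{\kappa/4}$. By Markov's inequality, all but $L^{1/2+\kappa}$ seeds have $|Z_\chi|\le1/J$ for every nontrivial $\chi$. For such a seed, Fourier inversion shows that each value of $h_w$ has weight at most $2/J$. With Result~\ref{guv}, the indices $i$ with $\Ext(w,h_w(i))\in\cB$ therefore have weight at most $4\delta$, except for at most $2L^{1/2+\kappa}$ seeds.

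Map $\FF_p^2$ to the seeds by reducing both coordinates modulo $2^{4\ell}$. At most $8p^{1+2\kappa}\le p^{1+3\kappa}$ points give exceptional seeds. For $y=(y_1,y_2)$, let $w$ be the seed of the point $(z,y_1z+y_2)$, and put $\Gamma_i(y,z)=\Ext(w,h_w(i))$.

Let $\cE$ be the set of lines $y$ that contain more than $p^{1/2-\kappa}$ exceptional points. For the other lines, let $\cE_y$ list their exceptional points. If $|\cE|>p^{1-\kappa}$, then $\lceil p^{1-\kappa}\rceil$ of these lines give at least $p^{1.49}$ incidences. Pad the points and the lines to $\lfloor p^{1+3\kappa}\rfloor$ each. Result~\ref{inc} allows only $O(p^{1.4887})$ incidences, a contradiction.
\end{IEEEproof}

An \emph{$(n,k)$-model with loss $\Lambda$} is a family of square matrices $\bS_x(\omega)$, $x\in[n]$, with $\omega$ uniform on a set $\Omega$ whose cardinality is a power of two. It must satisfy
\begin{gather}
\EE_\omega\bS_x^H\bS_{x'}=\EE_\omega\bS_x\bS_{x'}^H=\delta_{xx'}\bI,\label{m1}\\
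\Big\|\sum_x\bA_x\otimes\bS_x(\omega)\Big\|\le\Lambda\Big(\sum_x\|\bA_x\|^2\Big)^{1/2}\label{m2}
\end{gather}
for \emph{every} $\omega$ and all $\bA_x$ of size at most $k$. It is \emph{efficient} if it is constructed in time $k^{O(1)}$ and $|\Omega|=n^{O(1)}$.

\begin{lemma}\label{weak}
For every fixed $\eta>0$, in the polynomial range, there is an efficient $(n,k)$-model with loss $n^\eta$.
\end{lemma}

\begin{IEEEproof}
Call $\alpha$ attainable if, for every $\eta>0$, there are efficient models with loss $n^{\alpha+\eta}$ and $\|\bS_x(\omega)\|\le n^\eta$. The scalars $\bS_x=\chi(x)$, with $\chi$ a random character of $\ZZ_{2^{\lceil\log n\rceil}}$, show that $1/2$ is attainable. It suffices to show that if $0<\alpha\le1/2$ is attainable, so is $(1-\gamma c_1/4)\alpha$. Subfamilies of models are models, so we only need to construct one with $n^2$ members.

Fix $\eta\le\alpha/2$. Take an $(n,k)$-model $\bS_j$ with exponent $\alpha$, and an independent one $\bS_i'$ for the size of $\bA\otimes\bS_j$. Take signs $\xi_j(u)$ that satisfy \eqref{kh} for that size, and take $\delta$ and $\Gamma_i$ from Lemma~\ref{samp}. Let $s$ be the largest power of $8$ not exceeding $1/(4\sqrt\delta)$. With chirp bases on $\FF_p^2$ and $\FF_p$, define
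\[
\tilde\bS_{ij}=\bS_j\otimes\bS_i'\otimes\bY_{ij},\qquad
\bY_{ij}=\frac1s\sum_{t,t'}\varsigma_{tt'}\,\chi(t,t')\,[\xi_j\circ\Gamma_i]_{t,t'}\otimes\bT'_{t'}\otimes\bT_t .
\]
Here $\chi$ is a random character of $\ZZ_s^2$, included in $\omega$, and the $\varsigma_{tt'}$ are fixed signs.

Each summand is unitary, so $\EE_\chi\bY_{ij}^H\bY_{ij}=\EE_\chi\bY_{ij}\bY_{ij}^H=\bI$, and \eqref{m1} follows. Apply \eqref{kh} with new seeds, and take a union bound over the $n^2s^2$ triples $(i,j,\chi)$. A search through $k^{O(1)}$ seeds then finds signs $\varsigma$ with all $\|\bY_{ij}\|\le2n^\eta$. Thus $\|\tilde\bS_{ij}\|\le2n^{3\eta}$.

To prove \eqref{m2}, fix $\omega$ and let $\pi_i=\sum_j\|\bA_{ij}\|^2$, normalized so that $\sum_i\pi_i=1$. Put
\[
\bF_i(u)=\sum_j\xi_j(u)\bA_{ij}\otimes\bS_j,\qquad\bF(y,z)=\sum_i\bF_i(\Gamma_i(y,z))\otimes\bS_i' .
\]
Always $\|\bF_i(u)\|\le n^{\alpha+\eta}\sqrt{\pi_i}$, and so $\|\bF(y,z)\|\le\theta:=n^{2\alpha+2\eta}$. By \eqref{kh}, outside a set $\cB$ of density at most $\delta$ we have $\|\bF_i(u)\|\le n^{2\eta}\sqrt{\pi_i}$ for all $i$.

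Apply Lemma~\ref{samp} to the weights $\pi_i\le n^{-\alpha}$, with the others replaced by zero. For $y\notin\cE$ and $z\notin\cE_y$, split $\bF(y,z)$ into three parts.
\begin{itemize}
\item Fewer than $n^\alpha$ indices have $\pi_i>n^{-\alpha}$. By the triangle and Cauchy--Schwarz inequalities, they contribute at most $n^{\alpha+2\eta}n^{\alpha/2}=\theta n^{-\alpha/2}$.
\item By \eqref{m2} for $\bS'$, the other indices with $\Gamma_i(y,z)\notin\cB$ contribute at most $n^{\alpha+3\eta}\le\theta n^{-\alpha/2}$.
\item The remaining indices have weight at most $4\delta$. By \eqref{m2}, they contribute at most $2\sqrt\delta\,\theta$.
\end{itemize}
The total is at most $4\sqrt\delta\,\theta\le\theta/s$. Since $2s\le p^\kappa$, the sets $\cE$ and $\cE_y$ are thin. Lemma~\ref{two}, with $\bF_{tt'}=\varsigma_{tt'}\chi(t,t')\bF$, gives
\[
\Big\|\sum_{i,j}\bA_{ij}\otimes\tilde\bS_{ij}\Big\|\le10s^{-\gamma}\theta=O\big((n^2)^{(1-\gamma c_1/4)\alpha+\eta}\big).
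\]
All sizes are $k^{O(1)}$, and $\eta$ was arbitrarily small.
\end{IEEEproof}

\begin{lemma}\label{strong}
Lemma~\ref{weak} remains true when the right side of \eqref{m2} is replaced by $\Lambda\|\bA\|_\rc$.
\end{lemma}

\begin{IEEEproof}
Take signs that satisfy \eqref{kh}. Take $\Ext$ from Lemma~\ref{thin}(ii) with $\delta=1/n$ and $s=n$, so that $n\le J\le n^{2C_0}$. Apply Lemma~\ref{weak} with a smaller exponent and a polynomially larger $k$. It gives independent models $(\bS_j)_{j\in[J]}$ and $(\bS_t')_{t\in[n]}$ of loss $n^\eta$, for the successive sizes needed below. With a further random character $\chi$ of $\ZZ_{2^{\lceil\log n\rceil}}$, put
\[
\tilde\bS_x=\frac{\chi(x)}{\sqrt{nJ}}\sum_{t,j}[\xi_x(\Ext(\cdot,j))]_t\otimes\bS_j\otimes\bS_t' .
\]
Property \eqref{m1} follows from the same property of $\chi$, $\bS$ and $\bS'$.

Let $\|\bA\|_\rc=1$ and $\bF(u)=\sum_x\chi(x)\xi_x(u)\bA_x$. Then $\|\bF(u)\|\le\sqrt n$ always, and $\|\bF(u)\|\le n^\eta$ outside a set of density at most $\delta$. Put
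\[
\bG(y)=J^{-1/2}\sum_j\bF(\Ext(y,j))\otimes\bS_j .
\]
Its norm is always at most $n^{1/2+\eta}$. Outside a thin set it is at most $n^\eta(n^{2\eta}+2)^{1/2}\le2n^{2\eta}$. We have $\sum_x\bA_x\otimes\tilde\bS_x=n^{-1/2}\sum_t[\bG]_t\otimes\bS_t'$. Use \eqref{m2} outside the thin set, and use \eqref{spike} and $\|\bS_t'\|\le n^\eta$ on it. The norm is at most $2n^{3\eta}+\frac32n^{2\eta}$, and $\eta$ was arbitrary.
\end{IEEEproof}

\begin{lemma}\label{red}
There are absolute constants $c,C>0$ such that, for $k\ge4$ and $(\log k)^C\le n\le k$, one can construct in time $k^C$ square matrices $\bM_{x'x}$, $x'\le\sqrt n$, $x\le n$, with the following property. For all $\bA_x$ of size at most $k$, the family $\bA'_{x'}=\sum_x\bA_x\otimes\bM_{x'x}$ satisfies
\[
\Big\|\sum_{x'}\bA_{x'}'^H\bA'_{x'}-\sum_x\bA_x^H\bA_x\otimes\bI\Big\|\le n^{-c}\|\bA\|_\rc^2 ,
\]
and the same bound holds for the sums of $\bA'_{x'}\bA_{x'}'^H$ and $\bA_x\bA_x^H$.
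\end{lemma}

\begin{IEEEproof}
Put $\eta=1/(6C_0+36)$, $\delta=n^{-3\eta}$, $m=\lceil\delta^{-4}\rceil$ and $s=\lceil1/\delta\rceil$. Let $\|\bA\|_\rc=1$ and $\bF(\omega)=\sum_x\bA_x\otimes\bS_x(\omega)$, with the model of Lemma~\ref{strong}. By \eqref{m1}, the Hermitian matrix
\[
\bZ(\omega)=\Big(\bF^H\bF-\sum\bA_x^H\bA_x\otimes\bI\Big)\oplus\Big(\bF\bF^H-\sum\bA_x\bA_x^H\otimes\bI\Big)
\]
has mean zero. Its norm is at most $n^{2\eta}$, and its size is $k'=k^{O(1)}$.

Let $\omega_1(u),\dots,\omega_m(u)$ be $2r$-wise independent and uniform on $\Omega$. Evaluating a random polynomial over a binary field gives such samples from $\ell=O(r\log n)$ bits. In $\EE\Tr(\sum_i\bZ(\omega_i))^{2r}$, a word vanishes unless each of its indices is repeated. At most $m^rr^{2r}$ words remain. Therefore
\[
\Pr\Big\{\Big\|\frac1m\sum_i\bZ(\omega_i)\Big\|>\delta n^{2\eta}\Big\}\le k'(r\delta)^{2r}\le\delta
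\]
for a suitable $r=O(\log k/\log n)$. Thus $\ell=O(\log k)$.

Take $\Ext$ from Lemma~\ref{thin}(ii), and define
\[
\bA'_{(i,j,t)}=(mJs)^{-1/2}\big[\bF\big(\omega_i(\Ext(\cdot,j))\big)\big]_t .
\]
This family has the required linear form and at most $\delta^{-C_0-6}=\sqrt n$ members; pad it with zeros. The two errors are the diagonal blocks of $\frac1s\sum_t[\bar\bZ]_t$, where $\bar\bZ(y)$ is the average of $\bZ(\omega_i(\Ext(y,j)))$ over $i$ and $j$. Outside a thin set, $\|\bar\bZ(y)\|\le3\delta n^{2\eta}$. By \eqref{spike}, the errors are at most $(3\delta+\frac3{2s})n^{2\eta}\le5n^{-\eta}\le n^{-\eta/2}$.
\end{IEEEproof}

\subsection{Constant Loss For Few Terms}

\begin{lemma}\label{const}
There is an absolute constant $C_2$ with the following property. Fix $c>0$, let $k$ be large, put $\lambda=\log k$, and let $n\le\lambda^c$. In time $2^{\lambda^{O(1)}}$ one can construct square matrices $\bR_{xi}$, $x\le n$, $i\le\lambda^{O(1)}$, of size at most $2^{\lambda^2}$, such that:
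\begin{enumerate}
\item[(i)] for each $x$, both $\sum_i\bR_{xi}^H\bR_{xi}$ and $\sum_i\bR_{xi}\bR_{xi}^H$ are within $1/\lambda$ of $\bI$;
\item[(ii)] for all $\bA_x$ and $\bV_{xi}$ of size at most $k$,
\[
\Big\|\sum_{x,i}\bA_x\otimes\bV_{xi}\otimes\bR_{xi}\Big\|\le C_2\|\bA\|_\rc\max_{x,i}\|\bV_{xi}\| .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $q=\lceil\lambda^3\rceil$ and $m=\lceil\lambda^{c'}\rceil$, where $c'\ge30$ is a large constant with $m\ge nq^2$. We use indices $v=(x,a,b,i)\in[n]\times[q]^2\times[m]$, of which there are at most $m^2$. Call a family
\[
\bC_v=(qm)^{-1/2}\bE_{ab}\otimes\bA_x\otimes\bV_v
\]
admissible if $\bA_x$ and $\bV_v$ have size at most $k$, $\|\bA\|_\rc\le1$ and $\|\bV_v\|\le1$. Changing signs preserves admissibility.

We construct matrices $\bS_v$ in rounds. After $j$ rounds they will satisfy the following:
\begin{itemize}
\item $\|\sum_v\bC_v\otimes\bS_v\|\le\Lambda_j$ for every admissible family, where $\Lambda_0=m^2$ and $\Lambda_{j+1}=\Lambda_j^{1-\gamma/80}$;
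\item for each $(x,a,b)$, the averages over $i$ of $\bS_v^H\bS_v$ and of $\bS_v\bS_v^H$ are within $jm^{-1/4}$ of $\bI$;
\item $\|\bS_v\|\le m^{1/20}$, and $\bC_v\otimes\bS_v$ has size at most $2^{z_j}$, where $\lambda\le z_j\le\lambda^2$.
\end{itemize}
We start with $\bS_v=1$ and $z_0=3\lambda$, and we stop when $\Lambda_j\le C_2$. There are $O(\log\log\lambda)$ rounds.

\emph{One round.} Let $s$ be the largest power of $8$ not exceeding $\Lambda_j^{1/40}$. For $C_2$ large, we have $s_0\le s\le m^{1/20}$, $4C_1\le\Lambda_j/s$ and $10s^{-\gamma}\Lambda_j\le\Lambda_{j+1}$. Take signs $\xi_v(u)$ from Lemma~\ref{signs} with $r=\lceil z_j+3\log s\rceil\le q$ and $\ell=O(r\log m)$. Take $\Ext$ from Lemma~\ref{thin}(ii) with $\delta=s^{-3}$. Use chirp bases on $\FF_p$ and the bases of Lemma~\ref{thin}(iii) on $[J]$. Replace $\bS_v$ by $\bS_v\otimes\bY_v$, where
\[
\bY_v=\frac1s\sum_{t,t'}\varsigma_{vtt'}\,[\xi_v\circ\Ext]_{t,t'}\otimes\bT'_{t'}\otimes\bT_t
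\]
and the fixed signs $\varsigma$ are chosen below.

\emph{The norm bound.} Fix an admissible family and put $\bF_{tt'}(u)=\sum_v\varsigma_{vtt'}\xi_v(u)\bC_v\otimes\bS_v$. Its norm is always at most $\Lambda_j$. For each $(a,b)$, the second property shows that the family $(m^{-1/2}\bA_x\otimes\bV_v\otimes\bS_v)_{x,i}$ has $\rc$-norm at most $\sqrt2$. Apply Lemma~\ref{signs} with deviation parameter $2$. All $s^2$ matrices $\bF_{tt'}(u)$ have norm at most $4C_1$ outside a set $\cB$ of density at most $s^22^{z_j}4^{-r}\le s^{-3}$.

For $y$ outside a thin set, the set $\cE_y=\{z\in[J]:\Ext(y,z)\in\cB\}$ has at most $2J/s^3$ elements, and so it is thin. Lemma~\ref{two} gives the bound $\Lambda_{j+1}$, for any choice of $\varsigma$.

\emph{Sizes.} The new factors give $z_{j+1}=O(z_j\log\lambda)$. Hence $z_j\le\lambda(\log\lambda)^{O(\log\log\lambda)}\le\lambda^2$ in all rounds.

\emph{Choice of $\varsigma$.} Always $\|\bY_v\|\le s$. If the signs are independent and uniform, Lemma~\ref{signs} with one block and $r=\lceil\lambda^2\rceil$ gives $\|\bY_v\|\le\lambda^2/2$ for all $v$, with probability $1-o(1)$. The matrices $\bS_v^H\bS_v\otimes(\bY_v^H\bY_v-\bI)$, $i\in[m]$, are independent and centered, with norm at most $m^{1/5}$. By Result~\ref{hoeff}, their average has norm at most $m^{-1/4}/2$, except with probability $2^{\lambda^2+1}\exp(-m^{1/10}/32)$. The same holds with the adjoints on the other side. A union bound shows that suitable signs exist. We find them among at most $2^{m^3}$ choices, accepting twice these bounds. This preserves the second property.

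\emph{Individual norms.} Round $j$ multiplies $\max\|\bS_v\|$ by at most $\min(\lambda^2,\Lambda_j)$. Only $O(\log c')$ rounds have $\Lambda_j\ge\lambda$, with an absolute implied constant. The remaining $\Lambda_j$ have product at most $\lambda^{80/\gamma}$. Thus $\|\bS_v\|\le\lambda^{O(\log c')}\le m^{1/20}$ throughout, if $c'$ is large.

Finally, put $\bR_{x,(a,b,i)}=(qm)^{-1/2}\bE_{ab}\otimes\bS_v$. The first two properties give (ii) and (i). Since $m$ and $J$ are $\lambda^{O(1)}$, all searches take time $2^{\lambda^{O(1)}}$.
\end{IEEEproof}

\subsection{Completion Of The Proof}

\begin{IEEEproof}[Proof of Theorem \ref{op}]
Put $\beta=1-\epsilon/4$ in (a), $\beta=\epsilon^2/100$ in (b), and $\beta=1$ in (c). Let $g=\lceil nD/\beta\rceil$. Replace $(\bA_j)$ by the family $g^{-1/2}\bA_j\otimes\bE_{ab}$, where $\bE_{ab}$ runs over the $g\times n$ matrix units. The new family has $\sum\bA^H\bA=\bI$ and $\|\sum\bA\bA^H\|\le\beta$. Its size and its number of members are at most $n^5$. This step and all later ones only tensor with fixed matrices and add. The final matrix therefore has the form $\sum_j\bA_j\otimes\bW_j$, with $\bW_j$ independent of $\bA$.

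\emph{Design (c).} Start with $n^5$ members, padding with zeros. Apply Lemma~\ref{red} until at most $n^\epsilon/2$ members remain. The number of steps depends only on $\epsilon$, so all sizes are polynomial. The total error is at most $n^{-c\epsilon}$ for an absolute $c>0$. Let $\bX$ be the column formed by the remaining members. Then $T/d\le(n^\epsilon/2)(g/n)\le n^\epsilon D$.

\emph{Reduction for (a) and (b).} Each use of Lemma~\ref{red} multiplies the logarithm of the size by at most a constant, and at most $\log\log n^5$ uses are possible. So all sizes stay below $k=2^{(\log n)^{C'}}$, for an absolute $C'$. Apply the lemma until fewer than $(\log k)^C$ members remain, with $C$ as in that lemma. The numbers of members decrease doubly exponentially, so the errors sum to $o(1)$ as $n\to\infty$. Call the resulting family $(\bA_x)$.

Take $\bR_v$, $v=(x,i)$, from Lemma~\ref{const}, and put $\bF_v=\bA_x\otimes\bR_v$. Then
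\[
\Big\|\sum_v\bF_v^H\bF_v-\bI\Big\|=o(1),\qquad\Big\|\sum_v\bF_v\bF_v^H\Big\|\le\beta+o(1).
\]

\emph{Merging.} Let $\bV_v$ be Gaussian as in Result~\ref{ht}, with $q=\lceil(\log k)^3\rceil$. We claim that, with probability $1-o(1)$, the singular values of $\sum_v\bF_v\otimes\bV_v$ lie in
\begin{equation}\label{edge}
\big[\,1-\sqrt\beta-o(1),\ 1+\sqrt\beta+o(1)\,\big].
\end{equation}
After multiplying on the right by a matrix $\bI+o(1)$, we may assume $\sum\bF_v^H\bF_v=\bI$. Let $\bF_v$ be $k_1\times k_2$. Choose $\beta'=\beta+o(1)$ so that $\beta'k_1$ is an integer and $\bQ=\beta'\bI-\sum\bF_v\bF_v^H$ is positive definite. Append $k_3=\Tr\bQ=\beta'k_1-k_2$ zero columns to each $\bF_v$. Add the members $k_3^{-1/2}\bQ^{1/2}\bE_{ab}$, $a\le k_1$, $b\le k_3$, supported on the new columns. The two sums are now exactly $\bI$ and $\beta'\bI$.

Apply Result~\ref{ht} with $c=1/\beta'$, take traces, and use Markov's inequality. A small deviation $\zeta$ beyond the edges has probability at most $2^{O(\log^2k)}\exp(-c_\beta\zeta^2q)$, with $c_\beta>0$. Take $\zeta=(\log k)^{-1/4}$. Our matrix consists of some of the columns of the enlarged one, so the claim follows.

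With probability $1-o(1)$, also $\|\bV_v\|\le3$ for all $v$. There are only $(\log n)^{O(1)}$ real Gaussian variables. Replace each by the median of its cell, among $2^{\lceil\log n\rceil}$ equiprobable intervals. With probability $1-o(1)$ this changes the sum by $o(1)$. Replace by zero any $\bV_v$ whose computed norm exceeds $3.5$. We obtain matrices $\bV_v(u)$ of norm at most $4$, with a seed $u$ of $\ell=(\log n)^{O(1)}$ bits.

By Lemma~\ref{const}(ii), $\bF(u)=\sum_v\bF_v\otimes\bV_v(u)$ has norm at most $5C_2$ for \emph{every} $u$. It satisfies \eqref{edge} outside a set $\cB$ of density $o(1)$. All these estimates are uniform in $\bA$.

\emph{Seed removal.} Let $s=\lceil C_3/\epsilon\rceil\ge s_0$, with $C_3$ a large absolute constant. Take $\Ext$ from Lemma~\ref{thin}(ii) with $\delta=s^{-3}$. Let $\bU\in\CC^{p\times sp}$ list the $s$ chirp bases, and let $\bU'\in\CC^{J\times sJ}$ list the bases of Lemma~\ref{thin}(iii). There are thin sets $\cE$ and $\cE_y$ such that $\Ext(y,z)\notin\cB$ whenever $y\notin\cE$ and $z\notin\cE_y$. Call such coordinates $(t,y,t',z)$ good.

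Let $\bx_\cE$ be the part of $\bx\in\CC^{sp}$ with $y\in\cE$. Since $\bU\bU^H=s\bI$ and $\cE$ is thin,
\begin{align*}
\bx\in\operatorname{range}\bU^H&\ \Longrightarrow\ \|\bx_\cE\|^2\le\tfrac3{2s}\|\bx\|^2,\\
\bx\in\ker\bU&\ \Longrightarrow\ \tfrac12\|\bx_\cE\|^2\le\|\bU\bx_\cE\|^2=\|\bU\bx_{\cE^c}\|^2\le s\|\bx_{\cE^c}\|^2 .
\end{align*}
The same holds for $\bU'$ and each $\cE_y$, and for vector-valued coordinates.

In (a), let $\bC$ be an isometry onto $\ker\bU\otimes\ker\bU'$. In (b), let it be an isometry onto $\operatorname{range}\bU^H\otimes\operatorname{range}\bU'^H$. Define
\[
\bX=\diag_{(t,y,t',z)}\big(\bF(\Ext(y,z))\big)\,(\bI\otimes\bC).
\]
Apply the implications above first in $(t,y)$, and then in $(t',z)$ for each fixed $(t,y)$ with $y\notin\cE$.

In (a), every vector in the range of $\bI\otimes\bC$ has at least a fraction $(2s+1)^{-2}$ of its energy on good coordinates. Hence
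\[
c\epsilon^4\bI\preceq\frac{(1-\sqrt\beta-o(1))^2}{(2s+1)^2}\bI\preceq\bX^H\bX\preceq25C_2^2\bI,
\qquad\frac Td=\frac gn\Big(1-\frac1s\Big)^{-2}\le(1+\epsilon)D .
\]
In (b), at most a fraction $3/s$ of the energy lies outside the good coordinates. Hence
\[
\|\bX^H\bX-\bI\|\le3\sqrt\beta+o(1)+\frac{75C_2^2}s\le\epsilon,\qquad\frac Td=\frac gn\,s^2\le C\epsilon^{-4}D .
\]
Since $\log k$, $\ell$ and $J$ are $(\log n)^{O(1)}$, the running time is $2^{(\log n)^{O(1)}}$.
\end{IEEEproof}

\end{document}
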